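# THE WORST-CASE NUMBER OF GIBBS SWEEPS IN THE EM/MPM ALGORITHM: A CUBE-ROOT LAW FOR APPROXIMATE EM FIXED POINTS

Claude

*Autonomous unpublished manuscript*

Comer and Delp showed that the parameter estimates of the EM/MPM segmentation algorithm approach those of exact EM if each stage uses enough Gibbs sweeps. We study how many sweeps are needed for square images with $N$ pixels and bounded gray levels. For two classes and any spatial interaction $\beta\ge2.4$, we construct an image on which every schedule of sweeps fails, with high probability, for $\exp(cN^{1/3})$ sweeps. From an open set of initial parameters, with pixelwise maximum-likelihood initial labels, the algorithm stays away from the EM limit. From one particular initialization, it does not even produce an approximate fixed point of EM. This second bound is optimal. For any number of classes and any fixed tolerance, a schedule that mixes long stages with single sweeps reaches an approximate fixed point in $\exp(O(N^{1/3}))$ expected sweeps, unless a class fraction or variance first falls below a fixed threshold. By contrast, following even one EM step can require $\exp(cN^{1/2})$ sweeps.

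## 1 INTRODUCTION

This paper concerns the cost of segmenting an image whose class parameters are unknown. The EM/MPM algorithm [1, 2] alternates between two operations. It runs a Gibbs sampler for $T_p$ sweeps to approximate the posterior label probabilities, and it inserts these approximations into the EM update. Comer and Delp [1, Theorem 2] showed that the estimates come close to the EM limit when the $T_p$ are large enough. They pointed out that their argument does not bound the $T_p$, and their experiments use $T_p=3$. We ask what the best possible choice of the $T_p$ can guarantee.

EM/MPM is a form of Monte Carlo EM [3]. The convergence theory for that method fixes the data and lets the simulation size grow [4, 5]. Nonasymptotic bounds for related algorithms depend on the ergodic properties of the sampler [6]. These properties can be poor here, since the low-temperature Ising sampler on $N$ pixels needs $\exp(\Theta(\sqrt N))$ sweeps to mix [7, 8]. However, slow mixing at one parameter value does not determine the cost of EM/MPM. The parameters change at every stage, and they are random.

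We show that this randomness changes the exponent. The worst-case cost of reaching an approximate EM fixed point, minimized over all schedules, is $\exp(\Theta(N^{1/3}))$ sweeps. The lower bound uses two classes and holds for every $\beta\ge2.4$, which includes the value used in [1]. It allows adaptive schedules. The upper bound holds for every bounded image, provided that the collapse of a class is also counted as ending the run. We also show that the stronger requirement of following the EM sequence brings back the exponent $1/2$.

Several of our ideas come from earlier work. Schonmann [8] showed that the planar Ising model at low temperature leaves a metastable phase in time $\exp(\Theta(1/a))$ under a fixed field $a$. Biskup, Chayes and Kotecký [9] analyzed the equilibrium competition between Gaussian fluctuations and droplets, in which the scale $N^{1/3}$ appears. Holley [10] and Liu et al. [11] used entropy dissipation to study chains that have not mixed. Perturbing an iteration when it stalls is a familiar device in optimization [12]. These works do not treat a sampler whose field is re-estimated from its own output. To our knowledge, neither our lower bound for all schedules nor the matching upper bound was known.

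Section 2 gives the image models and Section 3 gives the algorithms. The results are stated in Section 4 and proved in the appendices.

## 2 IMAGE MODELS

Let $S$ be the $n\times n$ lattice with four-pixel neighborhoods, and let $N=n^2$. The observed image $y$ has gray levels in $[-B,B]$. The labels take values in $\{1,\dots,L\}$. As in [1], the parameters $\beta\ge0$ and $\gamma_k$ are known, and $\theta=(\mu_k,\sigma_k^2)_{k\le L}$ is unknown. The posterior distribution of the label field is

$$\pi_\theta(x)\propto\exp\Big(-\beta\sum_{s\sim s'}1\{x_s\ne x_{s'}\}-\sum_s\gamma_{x_s}\Big)\prod_s\varphi(y_s;\mu_{x_s},\sigma^2_{x_s}),$$

where $\varphi$ is the Gaussian density and the first sum counts each adjacent pair once.

Throughout, $r=N^{-1/3}$ and $n$ is sufficiently large. The letters $c$ and $C$ denote positive constants that may change from line to line. These constants and all $o(1)$ terms are uniform in the image, the initialization and the schedule.

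## 3 THE EM AND EM/MPM ALGORITHMS

### 3.1 EM Algorithm

The sufficient statistic of a label field is

$$\psi(x)=\frac1N\sum_s e_{x_s}\otimes(1,y_s,y_s^2)\in\mathbb R^{3L},$$

where $e_k$ is the $k$th unit vector. Any average $\psi$ of such vectors determines a fraction $w_k$, a mean and a variance for each class. Let $\Gamma(\psi)$ be the vector of these means and variances. The exact EM map is

$$\Phi(\theta)=\Gamma(\psi^*(\theta)),\qquad \psi^*(\theta)=E_{\pi_\theta}\psi(X).$$

The EM sequence is $\theta(j)=\Phi(\theta(j-1))$. We call $|\Phi(\theta)-\theta|$ the *residual* of $\theta$.

### 3.2 EM/MPM Algorithm

A *sweep* applies the Gibbs update once to every pixel, in an arbitrary fixed order. Stage $p$ continues from the current label field and performs $T_p\ge1$ sweeps for $\pi_{\Theta(p-1)}$. It then sets $\Theta(p)=\Gamma(\bar\psi)$, where $\bar\psi$ is the average of $\psi$ over the $T_p$ resulting label fields. A *segmentation produced by the algorithm* is either one of these label fields or their pixelwise majority. When EM/MPM is compared with EM, we take $\theta(0)=\Theta(0)$.

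A *schedule* is any rule for deciding when to end each stage. It may use the image and the entire past of the run.

Fix $\alpha>0$. A stage is *degenerate* if one of its class fractions or variances is less than $\alpha$. A parameter vector is *admissible* if $|\mu_k|\le B$ and $\alpha\le\sigma_k^2\le B^2$ for all $k$. A nondegenerate stage produces an admissible estimate.

## 4 CONVERGENCE ANALYSIS

We present three theorems. They are proved in Appendices A, B and C, respectively.

### 4.1 A Lower Bound for Every Schedule

**Theorem 1** *Let $L=2$, $\gamma_k=0$, $\beta\ge2.4$ and $\alpha\le1/3$. There are constants $B,c>0$ and a nonempty open set $U$ of parameters, depending only on $\beta$, such that for every large $n$ some image with five gray levels in $[-B,B]$ has the following properties. For every schedule, each conclusion holds with probability $1-o(1)$ throughout the first $\exp(cN^{1/3})$ sweeps.*

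*(a) Start from any $\Theta(0)\in U$ and its pixelwise maximum-likelihood labels. Then $|\Theta(p)-\theta(j)|\ge c$ for all $p\ge1$ and all $j\ge\log N$. Under $\pi_{\theta(j)}$, every segmentation produced has at least $cN$ more expected misclassifications than the MPM segmentation.*

*(b) There is an admissible $\Theta(0)$ and an initial label field, both independent of the schedule, from which no stage is degenerate and every $\Theta(p)$, $p\ge0$, has residual at least $c$. Under $\pi_{\Theta(p)}$ itself, every segmentation produced has at least $cN$ more expected misclassifications than the MPM segmentation.*

Part (a) shows that no schedule can give the conclusion of [1, Theorem 2] for all images with a polynomial number of sweeps. Part (b) shows that the algorithm can also fail to find any approximate EM fixed point.

### 4.2 A Matching Upper Bound

Consider the following schedule, with parameters $T$ and $\tau$.

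1. Perform *long* stages of $T$ sweeps until one of them moves the estimate by at most $\tau$.
2. Perform one *short* stage, consisting of a single sweep, and return to Step 1.

**Theorem 2** *Fix $L,\beta,\{\gamma_k\},B,\alpha$ and $\varepsilon>0$. There are a constant $\tau>0$ and a length $T=\exp(O(N^{1/3}))$ such that the following holds for every image with gray levels in $[-B,B]$, every admissible $\Theta(0)$ and every initial label field. Within $\exp(O(N^{1/3}))$ expected sweeps, this schedule produces either a degenerate stage or an estimate $\Theta(p)$ such that every $\theta$ with $|\theta-\Theta(p)|\le N^{-1/3}$ has residual at most $\varepsilon$.*

Degenerate stages appear in the statement because a variance can collapse even under exact EM. The theorem concerns the first such estimate, not the later ones. The remark in Appendix B gives a test for deciding when to stop.

**Corollary** *Take the model and the constants of Theorem 1, and fix $0<\varepsilon<c$. Let $W(N)$ be the least number of sweeps within which some schedule produces, with probability at least $1/2$, a degenerate stage or an estimate with residual at most $\varepsilon$, for every image with gray levels in $[-B,B]$ and every admissible initialization. Then*

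$$\log W(N)=\Theta(N^{1/3}).$$

This follows from Theorem 1(b), Theorem 2 and Markov's inequality.

The exponent has a simple interpretation. A short stage displaces the estimate by $\rho$ with probability about $\exp(-CN\rho^2)$. A long stage can then leave a metastable phase in about $\exp(C/\rho)$ sweeps. The two costs balance at $\rho=N^{-1/3}$. The schedule therefore benefits from the Monte Carlo error of its short stages.

### 4.3 The Cost of Following the EM Sequence

**Theorem 3** *(a) For the model of Theorem 1, there are a bounded image and an admissible initialization such that, for every schedule, with probability $1-o(1)$, $|\Theta(p)-\theta(j)|\ge c$ for all $p,j\ge1$ throughout the first $\exp(c\sqrt N)$ sweeps.*

*(b) In the setting of Theorem 2, suppose that $\theta(0),\dots,\theta(P)$ are admissible. If $T_p=\lceil\exp(C(\sqrt N+P\log N))\rceil$, then $\max_{p\le P}|\Theta(p)-\theta(p)|\le1/N$ with probability $1-o(1)$.*

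This result is close to the classical mixing estimates [7, 8], and we include it for comparison. In the worst case, finding an approximate EM fixed point takes far fewer sweeps than reproducing one EM step.

## 5 CONCLUSION

For two classes and $\beta\ge2.4$, the best schedule needs $\exp(\Theta(N^{1/3}))$ sweeps in the worst case to reach an approximate EM fixed point or a degenerate stage. The bounds are asymptotic, and the constants in the lower bound are very small. One gray level in our example is finely tuned, and the initial labels differ from the uniformly random ones used in [1]. The lower bound therefore limits what a general convergence theorem can promise. It makes no prediction about natural images.

## APPENDIX A: PROOF OF THEOREM 1

Call the two classes 0 and 1. The *field* at gray level $y$ is $\log[\varphi(y;\mu_1,\sigma_1^2)/\varphi(y;\mu_0,\sigma_0^2)]$. A Gibbs update assigns label 1 with log-odds equal to the field plus $\beta(n_1-n_0)$, where $n_k$ is the number of neighbors with label $k$.

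We couple samplers by giving them the same uniform variables. This coupling preserves the pixelwise order when the fields are ordered. In particular, the Gibbs distributions increase stochastically with the fields and the boundary labels.

### A.1 The Image

Let $M$ be a large constant depending on $\beta$, and put

$$K=M^5,\quad \delta=M^{-7},\quad f=M^{-10},\quad \eta=e^{4\beta-M^2},\quad \nu=\delta r,\quad m=\lfloor\sqrt f\,n\rfloor.$$

The left half of the image is a checkerboard with gray levels $y^1,y^2=-M\pm1$. The right half is a checkerboard with gray levels $y^3,y^4=M\pm1$. An $m\times m$ square $F$ at the center of the left half is overwritten with a gray level $y^0$, where $|y^0|\le1/(4M)$. Pixels outside $F$ are called *textured*. Their *nominal* labels are 0 on the left and 1 on the right. Let $Z$ be the number of 1s in $F$.

Write $a$ for the field on $F$, write $h=(h_1,\dots,h_4)$ for the other fields, and write $\pi_{a,h}$ for the posterior. We call $h$ *strong* if $h_1,h_2\le-M^2$ and $h_3,h_4\ge M^2$. Under strong fields, an update of a textured pixel gives a non-nominal label with probability at most $\eta$. For two coupled updates of such a pixel, with strong fields $h$ and $\tilde h$,

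$$P(\text{disagreement})\le\eta\big(|h-\tilde h|_\infty+\text{number of disagreeing neighbors}\big).\tag{1}$$

Let $z_j$ be the number of 1s at gray level $y^j$, divided by $N$, and write $z=(z_0,z')$. The statistic $\psi$ is an affine function of $z$. Denote the corresponding estimate by $\theta[z]$ and its fields by $a[z]$ and $h[z]$. Let $\mathcal Z$ be the convex set of feasible averages $z$ for which $z'$ is within $f/100$ of its nominal value in $\ell^1$.

On $\mathcal Z$ the class fractions are $1/2+O(f)$, the means are $\pm M+O(Mf)$, and the variances are $1+O(M^2f)$. A stage with average in $\mathcal Z$ is therefore nondegenerate. Its field at $y^i$ is $2My^i+O(M^{-6})$, so $h[z]$ is strong and $|a[z]|\le1$. With $\zeta_{ik}=(y^i-\mu_k)/\sigma_k$, the derivative of this field with respect to $z_j$ is

$$\sum_{k=0,1}\frac1{w_k}\Big[\zeta_{ik}\zeta_{jk}+\tfrac12(\zeta_{ik}^2-1)(\zeta_{jk}^2-1)\Big].\tag{2}$$

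This is at most $K$ in absolute value, and it is at least 1 when $i=j=0$.

Also, $\partial\mu_1/\partial z_j=(y^j-\mu_1)/w_1$ is at most $-M$ for $j=0$ and at most $5M$ in absolute value for every $j$. Hence, for $z,\tilde z\in\mathcal Z$,

$$Nz_0\le0.02m^2,\quad N\tilde z_0\ge0.97m^2\quad\Longrightarrow\quad|\theta[z]-\theta[\tilde z]|\ge f.\tag{3}$$

We now choose $y^0$. For a square $V\supseteq F$, let $P_V$ be the Gibbs distribution on $V$ with zero field and all outside labels 0, and let $E_V$ be its expectation. For strong $h$, let $z(h)\in\mathcal Z$ have first coordinate $E_FZ/N$ and remaining coordinates $E_{\pi_{0,h}}z'$. The continuous map

$$(h,y^0)\longmapsto\Big(h[z(h)],\ y^0-\frac{a[z(h)]-r/2}{2M}\Big)$$

takes the box $|h_j-2My^j|\le1$, $|y^0|\le1/(4M)$ into itself. Choose a fixed point $(h^\circ,y^0)$ by Brouwer's theorem, and put $z^\circ=z(h^\circ)$. Then $a[z^\circ]=r/2$ and $h[z^\circ]=h^\circ$.

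For $z\in\mathcal Z$, put $u=z_0-z_0^\circ$ and $e=|z'-(z^\circ)'|_1$. Equation 2 gives

$$a[z]=r/2+Au+A',\qquad |h[z]-h^\circ|_\infty\le K(|u|+e),\tag{4}$$

for some $A\in[1,K]$ and $|A'|\le Ke$.

### A.2 Equilibrium Estimates

**Lemma 1** *Under $P_V$, a given pixel has label 1 with probability at most $0.01$. It belongs to a cluster of 1s of $\ell^\infty$-diameter at least $j$ with probability at most $e^{-2j}$. Moreover, $\operatorname{Var}Z\le m^2$, and for integers $\ell\ge1$ and $0\le t\le0.4/\ell$,*

$$P_V(Z\ge E_VZ+v)\le|V|e^{-2\ell}+\exp(-tv+t^2m^2/2).$$

**Proof.** We combine the Peierls argument with a two-copy argument in the style of [13]. Let $R$ be the event that all clusters of 1s have diameter less than $\ell$. Let $P^t$ be $P_V$ conditioned on $R$ and tilted by $e^{tZ}$. Taking $t=0$ and $\ell$ large recovers $P_V$.

The *hull* of a cluster is obtained by filling in the bounded components of its complement. Two hulls are either nested, or disjoint and nonadjacent. Call the maximal hulls *islands*. The edge boundary $\partial H$ of an island is dual to a simple closed curve and consists of disagreeing edges. On $R$ we have $|H|\le\ell|\partial H|/4$.

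Reversing all labels inside prescribed islands is injective, preserves $R$, and removes their boundary disagreements. Thus, for distinct sets $H_1,\dots,H_j$,

$$P^t(H_1,\dots,H_j\text{ are islands})\le\prod_ie^{-\beta|\partial H_i|+t|H_i|}\le\prod_ie^{-2.3|\partial H_i|}.\tag{5}$$

At most $(k/2)3^{k-1}$ curves of length $k\in\{4,6,\dots\}$ surround a given pixel. Their total weight in Equation 5 is at most $p_k=(k/6)(0.301)^k$. Summation gives

$$\sum_kp_k<0.01,\qquad\sum_{k\ge2j}p_k\le e^{-2j},\qquad\sum_k(k^2/16+k)p_k<0.04.$$

The first two bounds prove the first two assertions.

Take independent samples $X,\tilde X$ from $P^t$. Let $G_s$ be the component containing $s$ of the set where at least one sample is 1. Exchanging the samples on $G_s$ preserves their joint law. If $s'\notin G_s$, it reverses the sign of $(X_s-\tilde X_s)(X_{s'}-\tilde X_{s'})$. Therefore $2\operatorname{Cov}(X_s,X_{s'})\le P(s'\in G_s)$.

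If $s'\in G_s$, then $s$ and $s'$ are linked by a chain of distinct islands of the two samples, each meeting or adjoining the previous one. An island with boundary length $k$ has at most $k^2/16+k$ pixels in or adjacent to it. Equation 5 now gives $E|G_s|\le\sum_{j\ge1}(2\cdot0.04)^j<1$. Hence $\operatorname{Var}Z\le m^2$ under $P^t$.

This variance is the second derivative in $t$ of $\log E_V[e^{tZ}\mid R]$. The FKG inequality gives $E_V[Z\mid R]\le E_VZ$. Chernoff's bound and $P_V(R^c)\le|V|e^{-2\ell}$ complete the proof. ∎

The GHS inequality [14] implies that the variance of $Z$, under $P_F$ tilted by $e^{aZ}$, is nondecreasing in $a$ for $a\le0$. It is therefore at most $m^2$ on this range, and

$$P_F(Z\le E_FZ-v)\le\exp(-v^2/(2m^2))\qquad(v\ge0).\tag{6}$$

**Lemma 2** *Let $h$ be strong, and put $a^-=\max(-a,0)$. Under $\pi_{a,h}$:*

1. *$EZ\ge0.97m^2$ if $a\ge500\beta/m$.*
2. *$EZ\ge E_FZ-m^2a^-$.*
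3. *$|Ez'-(z^\circ)'|_1\le2\eta|h-h^\circ|_\infty+O(1/n)$.*
4. *If $(a,h)=(0,h^\circ)$, then $P(|z'-(z^\circ)'|_1>\nu)\le\exp(-cN^{1/3})$.*

**Proof.** For the first two parts, monotonicity lets us set all labels outside $F$ to 0. Part 2 then follows from the variance bound above.

For part 1, Markov's inequality gives $P_F(Z\le0.02m^2)\ge1/2$. Reversing all labels in $F$ gives $P_F(Z\ge0.98m^2)\ge e^{-4\beta m}/2$. By convexity,

$$EZ\ge a^{-1}\log E_Fe^{aZ}\ge0.98m^2-5\beta m/a.$$

For the last two parts, fix the labels on a set containing $F$ in two ways, and use strong fields $h,\tilde h$ on the free pixels. Suppose that $J$ edges join free pixels to fixed pixels where the two assignments differ. Consider a stationary law of the two coupled random-scan samplers. By Equation 1, the expected number $D$ of free disagreements satisfies $D\le\eta(N|h-\tilde h|_\infty+4D+J)$. Hence

$$D\le2\eta(N|h-\tilde h|_\infty+J).$$

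Fixing only $F$ gives $J\le4m$ and proves part 3. It also shows that conditioning on the labels in $F$ changes $Ez'$ by $O(1/n)$.

Given those labels, reveal the textured labels one at a time. The bound with $h=\tilde h$ and $J\le4$ shows that the Doob martingale of each $Nz_j$ has increments at most 2 in absolute value. Azuma's inequality gives part 4, because $N\nu^2=\delta^2N^{1/3}$. ∎

### A.3 A Metastable Comparison Chain

Let $\pi_a^+$ be the Gibbs distribution with the right half fixed at 1, field $-M^2$ on the textured pixels of the left half, and field $a$ on $F$.

**Lemma 3** *Let $1/m\le a\le r$. Start the sampler for $\pi_a^+$ from a sample of $\pi_0^+$. With probability $1-o(1)$, it satisfies $Z\le E_FZ+\delta/a^2$ throughout the first $\exp(\delta/(2a))$ sweeps.*

**Proof.** Let $V$ be the square of side $3m$ concentric with $F$. Under $\pi_0^+$, a path of 1s crosses the annulus $V\setminus F$ with probability at most $4m(4\eta)^m\le e^{-m}$.

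Reveal the outer layer of $V$, the clusters of 1s in $V$ that meet it, and their neighbors. If there is no crossing, the unrevealed part of $V$ contains $F$, has boundary labels 0, and has nonpositive fields. Its law is therefore dominated by $P_V$. The same exploration under $P_V$, started from $V\setminus F$, gives

$$E_VZ\le E_FZ+\sum_{s\in F}e^{-2\operatorname{dist}(s,F^c)}=E_FZ+O(m).$$

Put $v=\delta/a^2$, and apply Lemma 1 with $t=3a$ and $\ell=\lfloor1/(10a)\rfloor$. Since $a^2m^2\le f/a$ and $am=o(1/a)$,

$$\pi_0^+(Z\ge E_FZ+v)\le e^{-m}+Ne^{-2\ell}+e^{-3\delta/a+O(am)+4.5a^2m^2}\le e^{-2.5\delta/a}.$$

Together with Equation 6 and monotonicity, this shows that initially $E_FZ-v/2\le Z<E_FZ+v$ with probability $1-o(1)$. Restricted to this event, the initial law is bounded pointwise by the measure

$$\pi_0^+(x)\exp\big(a(Z(x)-E_FZ+v/2)\big).$$

This measure is proportional to $\pi_a^+$, so the bound persists after every update. It gives mass at most $2e^{-\delta/a}$ to the level $Z=\lceil E_FZ+v\rceil$. An update changes $Z$ by at most 1, so a union bound over $Ne^{\delta/(2a)}$ updates proves the lemma. ∎

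### A.4 The EM/MPM Estimates

Couple the label field $X$ of the algorithm with three chains:

- $X^+$, the chain of Lemma 3 with $a=r$;
- $X^\circ$, the stationary sampler for $\pi_{0,h^\circ}$;
- $X^-$, the stationary sampler for $P_F$, with labels 0 outside $F$.

Choose their initial states so that $X^-\le X^\circ\le X^+$. By Lemmas 2 and 3 and Equation 6, with probability $1-o(1)$ we have

$$Z(X^+)\le E_FZ+\nu N,\quad Z(X^-)\ge E_FZ-\nu N,\quad|z'(X^\circ)-(z^\circ)'|_1\le\nu\tag{7}$$

after each of the first $\exp(cN^{1/3})$ sweeps.

In each sweep, count the updates in $F$ that give $X<X^+$. Count also the textured updates that give $X\ne X^\circ$. By Azuma's inequality, each count is within $\nu N$ of the sum of its one-step conditional probabilities, except with probability $2\exp(-\delta^2N^{1/3}/2)$. This holds for every schedule and every choice of initial states. We work on the event that these bounds and Equation 7 hold for all the sweeps considered.

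At the start of a stage with fields $(a,h)$, put $d=r-a$ and $b=|h-h^\circ|_\infty$. Let $D$ be the number of textured pixels with $X\ne X^\circ$, divided by $N$. We claim that the following conditions pass from each stage to the next:

$$X\le X^+,\qquad h\text{ is strong},\qquad r/4\le d\le3,\qquad b\le4Kd,\qquad D\le d.\tag{8}$$

Assume Equation 8. Then $X\le X^+$ throughout the stage. At each update in $F$, the probabilities of label 1 in these two chains differ by at least $c_\beta d$. Here $c_\beta>0$ is the least slope of the logistic function on $[-4\beta-3,4\beta+3]$. After sweep $t$ of the stage we therefore have

$$u_t\le2\nu-c_\beta fd/2.$$

Equation 1 gives $D_t\le\eta(b+4D_t+4D_{t-1}+4m/N)+\nu$, and hence $D_t\le2\eta b+8\eta D_{t-1}+3\nu$. By induction on $t$,

$$D_t\le16\eta Kd+4\nu,\qquad e_t\le16\eta Kd+5\nu\qquad(t\ge1).$$

In particular, the stage average $\bar z$ lies in $\mathcal Z$. Let $\bar u,\bar e$ be its deviations from $z^\circ$, and put $\xi=2\nu-\bar u\ge c_\beta fd/2$. For large $M$ we have $16\eta K^2\le c_\beta f/4$. Thus $K\bar e$ and every $D_t$, $t\ge1$, are at most $\xi/2+5K\nu$.

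Since $K\nu=r/M^2$, Equation 4 gives the following bounds for the next stage:

$$\begin{aligned}
d_{\rm new}&=r/2+A\xi-2A\nu-A'\ge r/2+\xi/2-7K\nu\ge r/4+\xi/2,\\
b_{\rm new}&\le K(\xi+2\nu)+\xi/2+5K\nu\le4Kd_{\rm new},\\
D_{\rm new}&\le\xi/2+5K\nu\le d_{\rm new}.
\end{aligned}$$

The remaining conditions follow from $\bar z\in\mathcal Z$. This proves the claim. Consequently, if Equation 8 holds initially, then

$$Z(X)\le0.02m^2\ \text{ after every sweep},\qquad\bar z\in\mathcal Z\ \text{ in every stage}.\tag{9}$$

Every segmentation produced then has at most $0.04m^2$ labels 1 in $F$. Under a posterior with $EZ\ge0.97m^2$, it has at least $0.93m^2$ expected errors in $F$. The MPM segmentation has at most $0.03m^2$ there, and it is optimal at every other pixel. The excess is thus at least $0.9m^2$.

**Proof of part (b).** Take $\Theta(0)=\theta[z^\circ]$ and start $X$ at $X^\circ$. Then Equation 8 holds with $d=r/2$ and $b=D=0$.

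As long as $a\ge0$, we also have $X\ge X^-$. Hence $\bar u\ge-\nu$ and $\xi\le3\nu$, so that

$$d_{\rm new}\le r/2+K\nu+\xi/2+5K\nu\le3r/4.$$

Thus $a\ge r/4\ge500\beta/m$ at every stage. By Lemma 2, the exact posterior at every $\Theta(p)$ has $EZ\ge0.97m^2$. Its expected vector $z$ lies in $\mathcal Z$ because the fields are strong. Equations 3 and 9 show that the residual is at least $f$, and the error bound above applies.

Equation 7 does not involve the schedule. We may therefore fix, once for all schedules, an initial value of $X^\circ$ given which it has probability $1-o(1)$. ∎

**Proof of part (a).** Let $U$ consist of the parameters whose field lies in $(-2.5,-1)$ throughout $[-1/(4M),1/(4M)]$, and differs from $2My^j$ by less than 2 at $y^1,\dots,y^4$. This set is open. It contains the vector with unit variances and means $\pm M+7/(8M)$. The initial labels are 1 exactly on the right half, and $1<d\le3$ and $b\le3$. So Equation 8 holds initially, and Equation 9 follows.

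It remains to follow exact EM. By induction its fields are strong and its expected vectors $z$ lie in $\mathcal Z$. Put $\chi=a^-+b$, so that initially $\chi\le6$. Lemma 2 gives

$$u\ge-f\chi,\qquad e\le2\eta\chi+o(r).$$

If $a_{\rm new}<r/4$, then Equation 4 forces $u\le Ke$. In that case $|u|\le f\chi+Ke$, and

$$\chi_{\rm new}\le2K(|u|+e)\le\chi/4+o(r).$$

If this happens for $\lceil(\log N)/2\rceil$ consecutive steps, then $\chi=o(r)$, and Equation 4 gives $a_{\rm new}\ge r/2-o(r)$. Thus $a\ge r/4$ is reached within $(\log N)/2+2$ steps.

Once $a\ge r/4$, Lemma 2 gives $EZ\ge0.97m^2$. Then $u\ge0.9f$ and $e\le2\eta$, so $a\ge r/4$ persists. Equation 3 and the error bound above therefore apply to every $j\ge\log N$. ∎

## APPENDIX B: PROOF OF THEOREM 2

### B.1 Approximate Ascent

We work in the compact set $\mathcal K=\{|\mu_k|\le2B,\ \alpha/2\le\sigma_k^2\le2B^2\}$. On this set every single-pixel conditional probability is at least $c$. The class fractions of $\psi^*(\theta)$ are therefore also at least $c$.

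Define $\lambda(\theta)=N^{-1}\log f_Y(y\mid\theta)$. Let $q(\psi,\theta)$ be the linear function of $\psi$ for which $Nq(\psi(x),\theta)=\log f_{Y|X}(y\mid x,\theta)$. If $\Gamma(\psi)=(\hat\mu_k,\hat\sigma_k^2)_k$, then

$$q(\psi,\theta)=-\sum_k\frac{w_k}2\Big[\log(2\pi\sigma_k^2)+\frac{\hat\sigma_k^2+(\hat\mu_k-\mu_k)^2}{\sigma_k^2}\Big].$$

All gradients below are with respect to $\theta$. We have $\nabla\lambda(\theta)=\nabla q(\psi^*(\theta),\theta)$, so $\lambda$ is $C$-Lipschitz on $\mathcal K$. When the $w_k$ are bounded below, differentiation gives

$$c|\Gamma(\psi)-\theta|\le|\nabla q(\psi,\theta)|\le C|\Gamma(\psi)-\theta|.\tag{10}$$

We measure the error of an approximate E-step by

$$J_\theta(\psi)=\max_{\theta'\in\mathcal K}\big[q(\psi,\theta')-q(\psi,\theta)-\lambda(\theta')+\lambda(\theta)\big].$$

This function is nonnegative and convex in $\psi$. For nondegenerate $\psi$, the difference $q(\psi,\Gamma(\psi))-q(\psi,\theta)$ is a weighted sum of relative entropies between Gaussians. Hence

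$$\lambda(\Gamma(\psi))\ge\lambda(\theta)+c|\Gamma(\psi)-\theta|^2-J_\theta(\psi).\tag{11}$$

For each fixed $\theta'$, the exponential of $N$ times the bracket defining $J_\theta(\psi(X))$ has mean 1 under $\pi_\theta$. A $1/N$-net of $\mathcal K$ therefore gives

$$E_{\pi_\theta}\exp\big(NJ_\theta(\psi(X))\big)\le CN^{2L}.\tag{12}$$

### B.2 Long Stages

**Lemma 4** *Run the sampler for $\pi=\pi_\theta$, $\theta\in\mathcal K$, from any label field. Let $P_t$ be its law after $t$ sweeps, and let $D_t=D(P_t\|\pi)$ be the relative entropy. If $T=\lceil\exp(CN^{1/3})\rceil$ with $C$ large, then $D_T\le Nr/5$ and $EJ_\theta(\bar\psi)\le r/4$.*

**Proof.** Let $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. This metric contracts under Markov kernels and satisfies $H(P,Q)^2\le D(P\|Q)$. Let $G_s$ be the update kernel at $s$, and put $H_s(P)=H(P,PG_s)$.

We first adapt the commutation argument of [15]. Let $d_s$ be the $H$-distance between the laws just before and just after the update of $s$ in sweep $t$. Since $D(P\|PG_s)=D(P\|\pi)-D(PG_s\|\pi)$, we have $\sum_sd_s^2\le D_{t-1}-D_t$.

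Immediately after $s$ is updated, $H_s=0$. An update at a nonadjacent pixel commutes with $G_s$, so it cannot increase $H_s$. An update at a neighbor $s'$ increases $H_s$ by at most $2d_{s'}$, by the triangle inequality. Thus $H_s(P_t)\le2\sum_{s'\sim s}d_{s'}$, and

$$\sum_sH_s(P_t)^2\le64(D_{t-1}-D_t).\tag{13}$$

Next, partition $S$ into rectangles $V$ with sides at most $\ell$, cutting at most $2N/\ell$ edges. The entropy of $X$ is at least the sum of the entropies of $X_V$ given $X_{V^c}$. Also, $\log\pi(x)$ differs from $\sum_V\log\pi(x_V\mid x_{V^c})$ by at most $3\beta$ per cut edge. Therefore

$$D_t\le CN/\ell+\sum_VE_{P_t}D\big(P_t(\cdot\mid X_{V^c})\,\big\|\,\pi(\cdot\mid X_{V^c})\big).\tag{14}$$

Each conditional law $\pi_V=\pi(\cdot\mid x_{V^c})$ satisfies

$$\operatorname{Var}g\le e^{C\ell}\sum_{s\in V}E\operatorname{Var}_sg,$$

where $\operatorname{Var}_s$ is the variance given all labels except the one at $s$. This is the usual canonical-path bound (see [8]). Change $x$ into $x'$ in raster order. An intermediate field $z$ and its complementary field $z'$ determine $(x,x')$ at a given step, and $\pi_V(x)\pi_V(x')\le e^{2\beta(\ell+1)}\pi_V(z)\pi_V(z')$.

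We also use the general inequality $\operatorname{Ent}(g^2)\le(2+\log(1/\min\pi_V))\operatorname{Var}g$ [16, Corollary A.4]. Its prefactor here is at most $C\ell^2$.

Apply these two inequalities to $g=\sqrt{P_t/\pi}$. The conditional mean minimizes squared error, so $E_\pi\operatorname{Var}_sg\le H_s(P_t)^2$. Equations 13 and 14 now give

$$D_t\le CN/\ell+e^{C\ell}(D_{t-1}-D_t).\tag{15}$$

Take $\ell$ to be a large multiple of $N^{1/3}$, sum over $t$, and use $D_0\le CN$. This gives $T^{-1}\sum_{t=1}^TD_t\le Nr/5$. The first assertion follows because $D_t$ is nonincreasing.

By Equation 12 and the variational formula for relative entropy, $NE_{P_t}J_\theta\le D_t+C\log N$. Convexity of $J_\theta$ gives the second assertion. ∎

### B.3 Short Stages

We say that the run *stops* when either outcome in Theorem 2 occurs. For a constant $\kappa>0$, we call $\theta$ *steep* if some $\theta^\sharp\in\mathcal K$ satisfies

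$$|\theta-\theta^\sharp|\le\sqrt r,\qquad\lambda(\theta)-\lambda(\theta^\sharp)\ge r+\kappa|\theta-\theta^\sharp|.$$

**Lemma 5** *There is a constant $\kappa>0$ with the following property. Run a short stage from any label field and any parameter in $\mathcal K$, and let $\theta'$ be its estimate. Suppose that, with probability at least $1/2$, the run stops at this stage or $\lambda(\theta')\ge\lambda_0$. Then, with probability at least $\exp(-CN^{1/3})$, either the run stops at this stage, or $\theta'$ is steep and $\lambda(\theta')\ge\lambda_0$.*

**Proof.** Let $X'$ be the label field after the sweep. We may assume that the stopping probability is less than $1/4$. Let $\mathcal A$ be the set of nonstopping outcomes with $\lambda(\theta')\ge\lambda_0$. Then $\mathcal A$ has probability at least $1/4$.

*A direction of ascent.* For each $x\in\mathcal A$, choose $\theta^\sharp$ within $r$ of $\theta_x=\Gamma(\psi(x))$ whose residual exceeds $\varepsilon$. Put $\psi^\sharp=\psi^*(\theta^\sharp)$ and $g=\nabla\lambda(\theta^\sharp)$. By Equation 10, $|g|\ge c$. Define the linear functional

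$$\Lambda_x(\Delta)=g\cdot\Gamma'(\psi(x))\Delta.$$

Differentiating the identity $\nabla q(\psi,\Gamma(\psi))=0$ gives

$$\Gamma'(\psi(x))(\psi^\sharp-\psi(x))=I^{-1}\nabla q(\psi^\sharp,\theta_x)=I^{-1}g+O(r).$$

Here $I$ is diagonal, with entries $w_k/\sigma_k^2$ and $w_k/(2\sigma_k^4)$ lying in $[c,C]$. Thus $\Lambda_x(\psi^\sharp-\psi(x))\ge c$.

Let $o_s$ be the maximum minus the minimum over $k$ of $\Lambda_x(e_k\otimes(1,y_s,y_s^2))$. Since $\psi^\sharp$ is an average of statistics of label fields, $\sum_so_s\ge cN$. Split $S$ into nine sets according to the coordinates modulo 3. One of them carries at least a ninth of this sum. There is therefore a fixed set $S'$ among the nine, and a subset $\mathcal A'\subseteq\mathcal A$ of probability at least $1/36$, on which $\sum_{s\in S'}o_s\ge cN$.

*Conditional independence.* The law of $X'$ is a product of $N$ update probabilities, each at least $c$. Each factor involves at most one pixel of $S'$, and each pixel occurs in at most five factors. Given the labels of $X'$ outside $S'$, the labels in $S'$ are therefore independent, and each value has probability at least $c$.

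Let $\psi_0$ be the conditional mean of $\psi(X')$. Chebyshev's inequality gives $|\psi(X')-\psi_0|\le r$ with probability $1-o(1)$. Hence, with probability at least $1/40$, the labels outside $S'$ admit a completion $x\in\mathcal A'$ with $|\psi(x)-\psi_0|\le r$. Fix such outside labels and such an $x$, and let $P$ be the conditional law.

*A fluctuation in that direction.* Put $\rho=C_0r$, with $C_0$ to be chosen. Form a law $Q$ from $P$ as follows. Independently for each $s\in S'$, with probability $\rho$, replace its label by one that maximizes $\Lambda_x(e_k\otimes(1,y_s,y_s^2))$. Then

$$E_Q\psi=\psi_0+\rho\Delta,\qquad|\Delta|\le C,\qquad\Lambda_x(\Delta)\ge c_1>0,$$

with constants independent of $C_0$.

The event $\mathcal E=\{|\psi(X')-\psi_0-\rho\Delta|\le r\}$ has $Q$-probability at least $1/2$. Also, $E_P(Q/P)^2\le(1+C\rho^2)^N$. The Cauchy–Schwarz inequality gives

$$P(\mathcal E)\ge\tfrac14\exp(-CC_0^2N^{1/3}).$$

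On $\mathcal E$ we have $\theta'=\theta^\sharp+\rho\Gamma'(\psi(x))\Delta+O(r+\rho^2)$. In particular, $|\theta'-\theta^\sharp|\le C_1\rho$. By Jensen's inequality,

$$\lambda(\theta')-\lambda(\theta^\sharp)\ge q(\psi^\sharp,\theta')-q(\psi^\sharp,\theta^\sharp)\ge c_1\rho-C(r+\rho^2)\ge c_1\rho/2$$

when $C_0$ is large. We also have $\lambda(\theta^\sharp)\ge\lambda_0-Cr$. For large $C_0$, it follows that $\lambda(\theta')\ge\lambda_0$ and that $\theta'$ is steep with $\kappa=c_1/(4C_1)$. ∎

### B.4 Completion of the Proof

Consider a long stage run at $\theta$. We say that it *stalls* if it is nondegenerate and moves the estimate by at most $\tau$. Let $X_T$ be its last label field, and let $X'$ be the label field after the ensuing short stage. We claim that there is a constant $C_2$, independent of $\tau$, such that

$$P\big(\text{the stage stalls and }J_\theta(\psi(X'))>C_2\tau\big)=o(1).\tag{16}$$

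Indeed, the positive part of $\log(P_T/\pi_\theta)$ has mean at most $D_T+1=o(N)$. So $P_T(X_T)\le e^{N\tau}\pi_\theta(X_T)$ with probability $1-o(1)$. After a stall, the next sweep kernel is at most $e^{CN\tau}$ times the sweep kernel at $\theta$, entry by entry. Restricted to these two events, the law of $X'$ is therefore at most $e^{(C+1)N\tau}\pi_\theta$. Equation 12 gives the claim with $C_2=C+2$.

Call the long stage *good* if both of the following hold:

- $J_\theta(\bar\psi)\le r$;
- if it stalls, then given the run so far, $J_\theta(\psi(X'))\le C_2\tau$ has probability at least $1/2$.

By Lemma 4, Equation 16 and Markov's inequality, every long stage is good with conditional probability at least $1/2$.

Suppose that a good nondegenerate stage is run at a steep $\theta$. The definition of $J_\theta$ gives

$$q(\bar\psi,\theta)-q(\bar\psi,\theta^\sharp)\ge\kappa|\theta-\theta^\sharp|>0.$$

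Hence $|\nabla q(\bar\psi,\theta)|\ge\kappa-C\sqrt r$. By Equations 10 and 11, the stage moves the estimate by at least a constant $c_2$ and increases $\lambda$ by at least a constant $c_3$. These constants do not depend on $\tau$. Choose $\tau<c_2$ so that $C_2\tau\le c_3/2$.

A *round* is one execution of Steps 1 and 2 of the schedule. By Equation 11, each good nondegenerate long stage that does not stall increases $\lambda$ by at least $c\tau^2-r$. The oscillation of $\lambda$ on $\mathcal K$ is bounded. Thus a bounded number of consecutive good stages forces a stop or a stall.

At such a stall, run at $\theta$, Equation 11 shows that Lemma 5 applies with $\lambda_0=\lambda(\theta)-C_2\tau$. Consequently, with conditional probability at least $\exp(-CN^{1/3})$, within a bounded number of stages either the run stops or the round ends with the following properties:

- its final estimate is steep;
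- if its initial estimate was steep, then $\lambda$ has increased by at least $c_3/2$.

A bounded number of consecutive rounds of this kind forces a stop. The argument applies from the beginning of any long stage, whatever the past. The run therefore stops within the next $C$ stages with conditional probability at least $\exp(-CN^{1/3})$. The expected number of stages is $\exp(O(N^{1/3}))$, and each uses at most $T$ sweeps. ∎

**Remark.** A stopping test is available at the same order of cost. Cutting $S$ into strips of width $\ell$ changes $\lambda$ by $O(1/\ell)$. Transfer matrices therefore evaluate $\lambda$ to accuracy $\varepsilon r$ in $\exp(O(N^{1/3}))$ operations. Test whether every coordinate displacement by $\pm r$ increases the computed value by at most $C\varepsilon r$. The estimate in Theorem 2 passes this test, by Equation 10. Conversely, Jensen's inequality gives $\lambda(\theta')-\lambda(\theta)\ge\nabla\lambda(\theta)\cdot(\theta'-\theta)-C|\theta'-\theta|^2$. Every admissible estimate that passes therefore has residual $O(\varepsilon)$.

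## APPENDIX C: PROOF OF THEOREM 3

**Proof of part (a).** Use the image of Appendix A with a different $y^0$. By the intermediate value theorem, choose it so that $a[z]=0$ when $Nz_0=m^2/2$ and $z'$ is nominal. If $z'$ is within $2\eta$ of its nominal value, Equation 2 gives

$$a[z]\le-f/3\ \text{ when }Nz_0\le0.02m^2,\qquad a[z]\ge f/3\ \text{ when }Nz_0\ge0.97m^2.$$

Start with label 1 exactly on the right half. Take unit variances, and shift the means $\pm M$ together so that the field on $F$ is $a_0=500\beta/m$. By Lemma 2 and induction, every exact E-step has $EZ\ge0.97m^2$.

Couple EM/MPM with the chain of Lemma 3 for $a=a_0$. With probability $1-o(1)$, that chain has $Z\le0.02m^2$ for $\exp(c\sqrt N)$ sweeps. While the fields are strong, Azuma's inequality shows that a sweep leaves at most $2\eta N$ non-nominal textured labels, except with probability $e^{-cN}$.

By induction, EM/MPM stays below the comparison chain, and all its later estimates have strong fields and $a\le-f/3$. Equation 3 completes the proof. ∎

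**Proof of part (b).** Derive Equation 15 with the single rectangle $S$. No edges are cut, so $D_t\le D_{t-1}/(1+e^{-Cn})$. Pinsker's inequality gives geometric convergence in total variation, uniformly in the starting field. Summing over pairs of sweeps gives, for every $\theta\in\mathcal K$,

$$E|\bar\psi-\psi^*(\theta)|^2\le e^{Cn}/T_p.$$

For the stated $T_p$, with probability $1-o(1)$ each of the first $P$ stages that is run in $\mathcal K$ has $|\bar\psi-\psi^*|\le N^{-2P-2}$.

The derivative of $\psi^*$ is $N$ times a covariance of bounded variables, so $\psi^*$ is $CN$-Lipschitz. The map $\Gamma$ is Lipschitz where the class fractions are bounded below. Hence

$$|\Theta(p)-\theta(p)|\le CN|\Theta(p-1)-\theta(p-1)|+CN^{-2P-2}.$$

By induction, all these errors are at most $1/N$ and all the estimates remain in $\mathcal K$. ∎
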